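# Optimal Zero-Order Learning of Generalized Nash Equilibria in Non-Monotone Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which $n$ players with $d$-dimensional actions have quadratic costs and individual linear coupling constraints, and observe only their own costs and constraint residuals. For equality constraints and exact observations, Tatarenko and Wey Hacker proved almost sure convergence to a generalized Nash equilibrium (GNE), with an expected gap of order $1/t$. We give a procedure that also handles inequality constraints and noise, and that needs no knowledge of the game's constants. It converges almost surely whenever a GNE exists, and in finite time if observations are exact. With cost noise of variance $\nu^2$ and exploration radius $\sigma$, its expected gap after $t$ plays is at most $(1+o(1))n^2d^2\nu^2/(\sigma^2t)$. This bound is optimal, including the constant. For equality constraints we also determine the optimal error uniformly over arbitrarily ill-conditioned games. It scales as $n^3d^2\nu^2/t$ and is attained by a distributed method.

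## I. Introduction

In a generalized Nash equilibrium problem, the decisions of the other players affect both what a player pays and what she may do [2]. Often she has no formula for either effect and must learn from values observed during play.

Payoff-based methods for this task typically use a convex potential [3] or strong monotonicity [4], together with shared constraints. When the data of a linear-quadratic game are known, it can be solved by quadratic programming in the monotone case [5] and by mixed-integer programming in general [6].

To our knowledge, the strongest zero-order result for non-monotone quadratic games with individual constraints is Theorem 1 of Tatarenko and Wey Hacker [1]. They minimize the squared Karush–Kuhn–Tucker (KKT) residual $F$ by stochastic gradient steps, with the help of an aggregator that broadcasts sums. They obtain almost sure convergence to a random GNE and $\mathbb EF=O(1/t)$. Their theorem requires equality constraints, exact observations, and a step size tuned to the Polyak–Łojasiewicz constant of $F$. Inequality constraints are left open there.

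More is known about minimizing one convex quadratic in $N$ variables. With exact values, interpolation takes $(N+1)(N+2)/2$ queries, and order $N^2$ is necessary [9]. With noise, the optimal error for strongly convex quadratics has order $N^2/t$ [7], and its sharp dependence on the Hessian is given in [8]. These results do not transfer directly to games. The KKT system may be singular and its solution set disconnected, and an arbitrarily small estimation error can remove every solution.

We keep the gap function and the aggregator of [1] and prove the following.

- One procedure converges almost surely to a fixed GNE in every solvable quadratic game with equality and inequality constraints, even if costs and residuals are noisy. The expected gap is $O(1/t)$ with an explicit asymptotic constant. In the setting of [1], convergence is finite (Theorem 1).
- When only costs are noisy, this constant does not depend on the game, and no procedure has a smaller one (Theorem 2).
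- For equality constraints, the minimax gap after $T$ plays has order $n^3d^2\nu^2/T$, with no assumption on conditioning. The matching method needs only local memory and converges geometrically under exact feedback (Theorem 3).

### A. Notations

Let $[n]=\{1,\dots,n\}$, $N=nd$, and $K=(N+1)(N+2)/2$. Square brackets stack vectors. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $P_i$ sets all but the $i$th block of a joint action to zero. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for random $X$. The least positive singular value of $G$ is $\sigma^+_{\min}(G)$. The letter $C$ denotes constants that may depend on the game, the noise bounds and $\sigma$, but not on time.

## II. GNE Problem and Its Optimization Reformulation

In the game $\Gamma$, player $i\in[n]$ chooses $x^i\in\mathbb R^d$, and $x=[x^1,\dots,x^n]$.

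**Assumption 1.** The cost $J_i$ is a polynomial of degree at most two, with Hessian $Q_i$, and is convex in $x^i$. Player $i$ has $m_i\ge0$ constraints, given by the rows of $A_ix-b_i$. Each row is required to be either $=0$ or $\le0$.

Put $m=\sum_i m_i$. The set $\mathcal I\subseteq[m]$ of inequality rows is known to the players. A *GNE* is a joint action $x$ such that each $x^i$ minimizes $J_i(\cdot,x^{-i})$ subject to the constraints of player $i$.

**Assumption 2.** At least one GNE exists.

Let $\mathcal L_i(x,\lambda^i)=J_i(x)+\langle\lambda^i,A_ix-b_i\rangle$. With slack variables $s^i\in\mathbb R^{m_i}$ and $z=[x,\lambda,s]$, define
$$
\Phi_i(z)=[\nabla_{x^i}\mathcal L_i(x,\lambda^i),\ A_ix-b_i+s^i],\qquad F(z)=\sum_{i=1}^n\|\Phi_i(z)\|^2 .
$$
The map $\Phi=[\Phi_1,\dots,\Phi_n]$ is affine, and we denote its linear part by $G$. For $\alpha\subseteq\mathcal I$, let $\mathcal K_\alpha$ be the polyhedral cone given by
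$$
s_l=0\ \ (l\notin\mathcal I),\qquad s_l=0\le\lambda_l\ \ (l\in\alpha),\qquad \lambda_l=0\le s_l\ \ (l\in\mathcal I\setminus\alpha).
$$
Set $\mathcal K=\bigcup_\alpha\mathcal K_\alpha$, $Z_\alpha=\{z\in\mathcal K_\alpha:\Phi(z)=0\}$, and $Z=\bigcup_\alpha Z_\alpha$.

Each player solves a convex program with affine constraints, so her KKT conditions are necessary and sufficient. Hence $x$ is a GNE exactly when it extends to a point of $Z$. If $\mathcal I=\emptyset$, we drop $s$, and $F$ is the gap function of [1].

The next lemma is the classical error bound for finite unions of polyhedra [11], [12].

**Lemma 1.** There are $\kappa,\rho>0$ such that the following holds for all $\alpha$ and all $z\in\mathcal K_\alpha$. If $Z_\alpha=\emptyset$, then $\|\Phi(z)\|\ge\rho$. Otherwise $\operatorname{dist}(z,Z_\alpha)\le\kappa\|\Phi(z)\|$.

*Proof.* In the first case $\Phi(\mathcal K_\alpha)$ is a polyhedron, hence closed, and does not contain $0$. The second case is Hoffman's bound (Appendix A). There are finitely many $\alpha$. ∎

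Fix an ordering of the subsets of $\mathcal I$. Let $\varrho_\alpha=\min_{z\in Z_\alpha}\|z\|$, with $\min\emptyset=\infty$, and let $\alpha^\circ$ be the first minimizer of $\varrho_\alpha$. We write $z^\circ=[x^\circ,\lambda^\circ,s^\circ]$ for the least-norm point of $Z_{\alpha^\circ}$. Thus $x^\circ$ is a GNE.

We will use the following form of the projection inequality. If $c$ is the least-norm point of a convex set that contains $z$, then
$$
\|z-c\|^2\le\|z\|^2-\|c\|^2. \tag{1}
$$

## III. Zero-Order Approach for General Constraints

At play $t$, the players choose a joint action $y(t)$ based on the history $\mathcal F_{t-1}$. As in [1], it may be infeasible, and an aggregator can broadcast sums of numbers submitted by the players. One iteration of [1] consists of four plays.

**Assumption 3.** Player $i$ observes $J_i(y(t))$ and $A_iy(t)-b_i$ with additive errors. Given $\mathcal F_{t-1}$, the vector $\varepsilon(t)$ of the $n$ cost errors and $m$ residual errors has mean zero, covariance at most $\operatorname{blkdiag}(\nu^2I_n,\omega^2I_m)$, and fourth moment bounded by a constant.

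Feedback is *exact* if $\nu=\omega=0$. It is *Gaussian* if $\omega=0$ and the cost errors are independent $\mathcal N(0,\nu^2)$ variables with $\nu>0$.

### A. Residual Estimations

Fix $\sigma>0$. A *short sweep* at $z=[x,\lambda,s]$ consists of the $2N$ plays $x\pm\sigma e_l$. For a function $f$ with observed values $\tilde f$, let
$$
D\tilde f(x)=\Big[\frac{\tilde f(x+\sigma e_l)-\tilde f(x-\sigma e_l)}{2\sigma}\Big]_{l\in[N]} .
$$
This is an unbiased estimate of $\nabla f(x)$ when $f$ is quadratic. Player $i$ estimates the first part of $\Phi_i(z)$ by her own block of $D\tilde{\mathcal L}_i(x,\lambda^i)$. She estimates the second part by $s^i$ plus the mean of her $2N$ observed residuals.

Errors from different plays are uncorrelated. The error $\xi$ of the joint estimate of $\Phi(z)$ is therefore conditionally centered, and its conditional second moment is at most
$$
\sum_{i=1}^n\frac{d(\nu^2+\omega^2\|\lambda^i\|^2)}{2\sigma^2}+\frac{m\omega^2}{2N}=\frac{V(\lambda)}{2N},
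\qquad
V(\lambda):=\frac{N^2\nu^2+Nd\,\omega^2\|\lambda\|^2}{\sigma^2}+m\omega^2. \tag{2}
$$

A *long sweep* also includes the plays $x$ and $x+\sigma(e_l+e_p)/\sqrt2$ for $l<p$, which makes $K$ plays. The values at $x$ and $x\pm\sigma e_l$ determine the gradient and the pure second derivatives of a quadratic. Each remaining value determines one mixed derivative. Interpolation thus gives player $i$ estimates of $Q_i$ and $A_i$, and hence of her rows of $G$. Their error is a fixed linear function of the observation errors, the same for every center $x$.

The procedure runs in epochs. Epoch $k$ has $q_k=\lceil2^{\sqrt k}\rceil$ long sweeps and $kq_k$ short sweeps, all at the current iterate $z_{k-1}$. The totals of long sweeps, short sweeps and plays after $k$ epochs are
$$
U_k=\sum_{j\le k}q_j,\qquad S_k=\sum_{j\le k}jq_j,\qquad t_k=KU_k+2NS_k .
$$
They satisfy
$$
2^{\sqrt k}\le U_k\le S_k\le kU_k,\qquad U_k/S_k\to0,\qquad t_{k+1}/S_k\to2N. \tag{3}
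$$
The first limit follows from the Stolz–Cesàro theorem. For the second, consecutive summands of $S_k$ have ratio tending to one, so $S_{k+1}/S_k\to1$.

Let $\hat G_k$ be the average of the $U_k$ estimates of $G$. Over all $S_k$ short sweeps, let $\bar g_k$ be the average estimate, $\bar z_k$ the average center, and $\bar\xi_k$ the average error. Define
$$
\hat\Phi_k(z)=\bar g_k+\hat G_k(z-\bar z_k),\qquad \hat F_k=\|\hat\Phi_k\|^2,\qquad\Delta_k=\hat G_k-G.
$$
The function $\hat F_k$ is a sum of $n$ quadratics, and player $i$ knows the $i$th.

**Lemma 2.** For every $z$,
$$
\hat\Phi_k(z)-\Phi(z)=\bar\xi_k+\Delta_k(z-\bar z_k). \tag{4}
$$
If $\|z_{j-1}\|\le j$ for all $j$, then
$$
\|\Delta_k\|_4\le\frac C{\sqrt{U_k}},\qquad\|\bar\xi_k\|_4\le\frac{Ck}{\sqrt{S_k}},\qquad
\|\bar\xi_k\|_2^2\le\frac1{2NS_k^2}\sum_{j\le k}jq_j\,\mathbb EV(\lambda_{j-1}). \tag{5}
$$

*Proof.* Since $\Phi$ is affine, $\bar g_k=\Phi(\bar z_k)+\bar\xi_k$, which gives (4). Both $\Delta_k$ and $\bar\xi_k$ are averages of martingale differences. Their summands have $L^4$ norm at most $C$ and $Ck$, respectively, because the multipliers used so far have norm at most $k$. Appendix B gives the first two bounds in (5). The third follows from (2) and the orthogonality of martingale differences. ∎

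### B. Algorithm and Main Result

Solving the estimated KKT system is not enough. It may have no solution, or its solutions may jump between epochs. We therefore select a region using a generous tolerance, and then minimize $\hat F_k$ within that region.

**Algorithm 1.** The input is $\sigma>0$, and $z_0=0$. For $k=1,2,\dots$:

1. *Estimation.* Perform the sweeps of epoch $k$. Each player submits the coefficients of her term of $\hat F_k$, and the aggregator broadcasts their sums.
2. *Selection.* For each $\alpha$, let $c_{k,\alpha}$ be the least-norm point of the convex set
$$\mathcal B_{k,\alpha}=\{z\in\mathcal K_\alpha:\ \|z\|\le k,\ \hat F_k(z)\le k^{-6}\},$$
if this set is nonempty. If all are empty, set $z_k=0$ and skip step 3. Otherwise let $\alpha_k$ be the first $\alpha$ with $\|c_{k,\alpha}\|\le\min_{\alpha'}\|c_{k,\alpha'}\|+1/k$.
3. *Correction.* Let $z_k$ be the least-norm minimizer of $\hat F_k$ on
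$$\mathcal T_k=\{z\in\mathcal K_{\alpha_k}:\ \|z-c_{k,\alpha_k}\|\le1/k\}.$$

All players compute the same $z_k\in\mathcal K$. The iterate after $t$ plays is $z(t)=z_k$ for $t_k\le t<t_{k+1}$, where $t_0=0$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 has the following properties for every $\sigma>0$.

(i) Almost surely $z(t)\to z^\circ$. In particular, $x(t)$ converges to a GNE.

(ii) We have $\mathbb E\operatorname{dist}(z(t),Z)^2=O(1/t)$ and
$$
\limsup_{t\to\infty}\ t\,\mathbb EF(z(t))\le V(\lambda^\circ).
$$
If $\omega=0$, the right-hand side equals $n^2d^2\nu^2/\sigma^2$ for every game.

(iii) Under exact feedback, $z(t)=z^\circ$ for all large $t$. Players who know that feedback is exact can compute $z^\circ$ after the first $K$ plays.

*Proof.* By construction $\|z_k\|\le k+1$. Hence Lemma 2 applies and $\|\bar z_k\|\le k$. Define the event
$$
\mathcal E_k=\{\|\bar\xi_k\|+2k\|\Delta_k\|\le k^{-3}\}.
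$$
Markov's inequality and (5) give
$$
\mathbb P(\mathcal E_k^c)\le Ck^{16}U_k^{-2}. \tag{6}
$$
On $\mathcal E_k$, relation (4) shows that $\|\hat\Phi_k(z)-\Phi(z)\|\le k^{-3}$ whenever $\|z\|\le k$. In Steps 1 and 2 we work on $\mathcal E_k$, with $k$ larger than a deterministic threshold that depends only on the game.

*Step 1: selection.* Every $z\in\mathcal B_{k,\alpha}$ satisfies $\|\Phi(z)\|\le2k^{-3}<\rho$. By Lemma 1, $\mathcal B_{k,\alpha}$ is empty whenever $Z_\alpha$ is empty. If $Z_\alpha\ne\emptyset$, its least-norm point lies in $\mathcal B_{k,\alpha}$, and Lemma 1 yields
$$
\varrho_\alpha-2\kappa k^{-3}\le\|c_{k,\alpha}\|\le\varrho_\alpha .
$$
For large $k$ we have $2\kappa k^{-3}\le1/k$, and $2/k$ is smaller than every positive difference between the values $\varrho_\alpha$. The indices that pass the selection test are then exactly the minimizers of $\varrho_\alpha$. Thus $\alpha_k=\alpha^\circ$. By (1),
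$$
\|z^\circ-c_{k,\alpha_k}\|^2\le\|z^\circ\|^2-\|c_{k,\alpha_k}\|^2\le4\kappa\|z^\circ\|k^{-3}\le k^{-2}.
$$
Consequently,
$$
z^\circ\in\mathcal T_k,\qquad\|z_k-z^\circ\|\le2/k. \tag{7}
$$

*Step 2: correction.* The vector $\hat\Phi_k(z_k)$ is the least-norm point of the convex set $\hat\Phi_k(\mathcal T_k)$, which contains $\hat\Phi_k(z^\circ)$. By (1),
$$
\|\hat\Phi_k(z_k)-\hat\Phi_k(z^\circ)\|\le\|\hat\Phi_k(z^\circ)\|.
$$
Moreover,
$$
\Phi(z_k)=G(z_k-z^\circ)=\hat\Phi_k(z_k)-\hat\Phi_k(z^\circ)-\Delta_k(z_k-z^\circ).
$$
Combining these relations with (7), and with (4) at $z^\circ$, we get
$$
\|\Phi(z_k)\|\le\|\bar\xi_k\|+\|\Delta_k\|\big(\|\bar z_k-z^\circ\|+2/k\big). \tag{8}
$$

*Step 3: convergence.* By (3), the probabilities in (6) decay faster than any power of $k$. The Borel–Cantelli lemma and (7) prove (i).

Outside $\mathcal E_k$ we still have $\|z_k-z^\circ\|\le Ck$. Therefore $\|z_k-z^\circ\|_4\le C/(k+1)$ for all $k\ge0$. It follows that $\mathbb EV(\lambda_k)\to V(\lambda^\circ)$ and
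$$
\|\bar z_k-z^\circ\|_4\le\frac1{S_k}\sum_{j\le k}jq_j\frac Cj=\frac{CU_k}{S_k}.
$$

*Step 4: rate.* Use (8) on $\mathcal E_k$ and $\|\Phi(z_k)\|\le Ck$ on its complement. Hölder's inequality, (5) and (6) give
$$
\sqrt{S_k}\,\|\Phi(z_k)\|_2\le\sqrt{S_k}\,\|\bar\xi_k\|_2+C\sqrt{\frac{S_k}{U_k}}\Big(\frac{U_k}{S_k}+\frac1k\Big)+\frac{Ck^9\sqrt{S_k}}{U_k}.
$$
The last two terms tend to zero by (3). By (5) and Step 3, the square of the first term has limit superior at most $V(\lambda^\circ)/(2N)$. Since $t_{k+1}/S_k\to2N$, the gap bound in (ii) follows.

On $\mathcal E_k$, Lemma 1 gives $\operatorname{dist}(z_k,Z)^2\le\kappa^2F(z_k)$. The complement contributes at most $Ck^{18}U_k^{-2}=o(1/S_k)$ to the expected squared distance. This completes (ii).

*Step 5: exact feedback.* Here $\hat\Phi_k=\Phi$ and $\mathcal E_k$ always holds. For large $k$, the minimizers of $F$ on $\mathcal T_k$ form the set $Z_{\alpha^\circ}\cap\mathcal T_k$, whose least-norm point is $z^\circ$ by (7). Finally, one long sweep reveals $J_i$, $A_i$ and $b_i$ to player $i$. One aggregation then reveals $F$, which determines $z^\circ$. ∎

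**Remark 1.** The last claim in (iii) rests on classical interpolation. The order $K=\Theta(N^2)$ is optimal, by [9, Theorem 2.1] applied to games with $J_1=\dots=J_n$. Thus the rate $1/t$, described as optimal in [1], is a barrier only for noisy observations. Spending a vanishing share of the queries on second derivatives is an idea used in [8], and the averaging in $\hat\Phi_k$ is in the spirit of [13].

**Remark 2.** By time $t$, Algorithm 1 has used $O((N+m)^2\log^2t)$ scalar sums, compared with order $t$ in [1]. In exchange, each player stores a quadratic in $z$. An epoch requires two convex programs if $\mathcal I=\emptyset$, and up to $2^{|\mathcal I|}+1$ in general. Polynomial computation time should not be expected with inequalities, since the class contains bimatrix games, whose equilibrium problem is PPAD-complete [17].

### C. Optimality of the Constant

Let $\Gamma$ have equality constraints only, and let $G$ be invertible. For $\theta\in\mathbb R^N$, define $\Gamma_\theta$ by adding $\langle\theta^i,x^i-x^{\circ,i}\rangle$ to each $J_i$. Every $\Gamma_\theta$ satisfies Assumptions 1 and 2. Denote its gap function by $F_\theta$, and put $\mathcal R_t(\theta)=\mathbb E_\theta F_\theta(z(t))$.

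**Theorem 2.** Let feedback be Gaussian. Consider any procedure, possibly centralized and randomized, such that $\|y(t)-x(t-1)\|\le\sigma$ and $\mathcal R_t(\theta)<\infty$ for all $t$ and $\theta$. Then, for every $\delta>0$,
$$
\sup_{\|\theta\|\le\delta}\ \limsup_{t\to\infty}\ t\,\mathcal R_t(\theta)\ \ge\ \frac{n^2d^2\nu^2}{\sigma^2}.
$$

Algorithm 1 belongs to this class of procedures. The game is fixed before the limit is taken, as in Theorem 1.

*Proof.* Let $\kappa=\|G^{-1}\|$, and suppose the left-hand side is smaller than some $c<N^2\nu^2/\sigma^2$. Decreasing $\delta$, we may assume that $c(\sigma+\kappa\delta)^2<N^2\nu^2$.

Given the procedure's random seed, the density of the observations is smooth in $\theta$. Fatou's lemma shows that $\mathcal R_t$ is lower semicontinuous. The sets
$$
\Theta_j=\{\theta:\ \|\theta\|\le\delta,\ \ \mathcal R_t(\theta)\le j\text{ for }t<j,\ \ t\mathcal R_t(\theta)\le c\text{ for }t\ge j\}
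$$
are therefore closed, and they cover the ball $\|\theta\|\le\delta$. By Baire's theorem, some $\Theta_j$ contains an open ball. Draw $\theta$ from a smooth density $\pi$ with compact support in that ball and finite Fisher information $I_\pi=\mathbb E\|\nabla\log\pi(\theta)\|^2$.

We now apply the van Trees argument [14], in a way similar to [8]. Using the Lagrangians of $\Gamma$, set $\hat\theta=-[\nabla_{x^i}\mathcal L_i(x(t),\lambda^i(t))]_{i\in[n]}$. Then $\|\hat\theta-\theta\|^2\le F_\theta(z(t))$. The gradient in $\theta$ of the joint log-density of $\theta$ and the observations is
$$
\Lambda=\nabla\log\pi(\theta)+\nu^{-2}\sum_{t'\le t}\big[\varepsilon_i(t')\,(y^i(t')-x^{\circ,i})\big]_{i\in[n]} .
$$
Its summands are orthogonal in $L^2$. Also,
$$
\|y(t')-x^\circ\|\le\sigma+\kappa\|\Phi(z(t'-1))\|\le\sigma+\kappa\delta+\kappa\sqrt{F_\theta(z(t'-1))}.
$$
The definition of $\Theta_j$ now gives
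$$
\mathbb E\|\Lambda\|^2=I_\pi+\nu^{-2}\sum_{t'\le t}\mathbb E\|y(t')-x^\circ\|^2\le\frac t{\nu^2}\big((\sigma+\kappa\delta)^2+o(1)\big).
$$
Integration by parts in $\theta$ yields $\mathbb E\langle\hat\theta-\theta,\Lambda\rangle=N$. By the Cauchy–Schwarz inequality, $N^2\le(c/t)\,\mathbb E\|\Lambda\|^2$ for $t\ge j$. Letting $t\to\infty$ contradicts the choice of $\delta$. ∎

## IV. Distributed Approach with a Uniform Rate

The time needed to reach the asymptotic regime of Theorem 1 depends on the game. We now ask for the best guarantee at a given horizon $T$, with no bound on conditioning.

In this section $n\ge2$, $\mathcal I=\emptyset$ and $\omega=0$. Let $\mathcal G(L,R)$ be the class of such games that satisfy Assumptions 1 and 2, $\|G\|\le L$ and $\|z^\circ\|\le R$. The number of constraints is arbitrary, and $L,R,\nu$ are known. A procedure is *admissible* if it makes at most $T$ plays, and all its plays and its output action have norm at most $2R$. Some bound on the plays is needed, since distant queries make additive noise negligible for a quadratic.

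### A. Gradient Estimations

We work with the bilinear function $\langle v,\Phi(z)\rangle$, where player $i$ holds an auxiliary vector $v^i=[u^i,p^i]\in\mathbb R^{d+m_i}$. Put
$$
w=[z,v],\qquad w^\circ=[z^\circ,0],\qquad M(w)=[G^\top v,\,-\Phi(z)].
$$
Then $M$ is $L$-Lipschitz and $\langle M(w),w-w^\circ\rangle=0$ for all $w$.

All sweeps below use $\sigma=R$. One short sweep at $z$ estimates $\Phi(z)$ and reveals each $A_i$ exactly. The $\lambda^i$-part of $G^\top v$ is $A_iP_iu$, and its $x$-part is $\sum_i(Q_iP_iu+A_i^\top p^i)$. It remains to estimate $\sum_iQ_iP_iu$.

Let $n'$ be the least power of two with $n'\ge n$. Let $(h_{ai})\in\{\pm1\}^{n'\times n}$ consist of $n$ columns of a Hadamard matrix. The vectors $u_a=\sum_ih_{ai}P_iu$ satisfy
$$
\|u_a\|=\|u\|,\qquad P_iu=\frac1{n'}\sum_ah_{ai}u_a.
$$
Short sweeps at the points $\pm Ru_a/\|u\|$ therefore give the unbiased estimate
$$
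\frac{\|u\|}{2Rn'}\sum_{i=1}^n\sum_{a=1}^{n'}h_{ai}\Big(D\tilde J_i\big(Ru_a/\|u\|\big)-D\tilde J_i\big(-Ru_a/\|u\|\big)\Big). \tag{9}
$$
If $u=0$, the estimate is zero. Each coordinate of (9) has conditional variance at most
$$
\frac{\|u\|^2}{4R^2n'^2}\cdot2nn'\cdot\frac{\nu^2}{2R^2}\le\frac{\nu^2\|u\|^2}{4R^4}.
$$

Set $\beta^2=N\nu^2/(2R^4)$. Using $2N(2n'+1)\le8nN$ plays, we obtain a conditionally unbiased estimate $\hat M(w)$ with
$$
\mathbb E\big[\|\hat M(w)-M(w)\|^2\mid\text{past}\big]\le\beta^2(R^2+\|v\|^2). \tag{10}
$$
By (2), the error in the $\Phi$-part contributes at most $\beta^2R^2$. If $\|z\|\le R$, all plays have norm at most $2R$.

### B. Distributed Algorithm and Minimax Rate

We apply the extragradient method [15], [16]. Let $\Pi$ be the projection onto $\{[z,v]:\|z\|\le R\}$, which leaves $v$ unchanged.

**Algorithm 2.** The input is $k\ge1$. Set $w_0=0$ and $\gamma=(2L^2+4k\beta^2)^{-1/2}$. For $j=0,\dots,k-1$, use fresh estimates to compute
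$$
w_j'=\Pi\big(w_j-\gamma\hat M(w_j)\big),\qquad w_{j+1}=\Pi\big(w_j-\gamma\hat M(w'_j)\big).
$$
Output $\bar z=\frac1k\sum_{j<k}z'_j$.

Each player updates only her own blocks. If the plays are ordered by coordinate, she stores $O(d+m_i)$ numbers. Each of the two updates needs $N+2$ scalar sums: one per coordinate of $x$, one for $\|u\|$, and one for $\Pi$.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ for which the following holds.

(i) Let $T\ge16nN$ and $k=\lfloor T/(16nN)\rfloor$. Algorithm 2 is admissible, and for every game in $\mathcal G(L,R)$,
$$
\mathbb EF(\bar z)\le C_0\Big(\frac{n^3d^2\nu^2}{R^2T}+\frac{n^4d^2L^2R^2}{T^2}\Big).
$$

(ii) Let feedback be Gaussian and $T\ge n^3d^2\nu^2/(L^2R^4)$. The output $\hat z$ of any admissible procedure, even a centralized and randomized one, satisfies
$$
\sup_{\Gamma\in\mathcal G(L,R)}\mathbb EF(\hat z)\ge c_0\,\frac{n^3d^2\nu^2}{R^2T}.
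$$

(iii) Let feedback be exact, $G\ne0$, and $k\ge3L/\sigma^+_{\min}(G)$. Omit $\Pi$ and repeatedly restart Algorithm 2 from $[\bar z,0]$. Each run reduces $F$ by a factor of at least four, and the outputs converge geometrically to $z^\circ$.

*Proof of (i).* Let $\psi_j=R^2+\mathbb E\|w_j-w^\circ\|^2$ and $\delta_j=\mathbb E\|w_j'-w_j\|^2$. By (10), the errors of $\hat M(w_j)$ and $\hat M(w_j')$ have second moments at most $\beta^2\psi_j$ and $2\beta^2(\psi_j+\delta_j)$. The second error is centered given everything that precedes it. Hence
$$
\mathbb E\|\hat M(w_j')-\hat M(w_j)\|^2\le2(L^2+\beta^2)\delta_j+4\beta^2\psi_j,
\qquad
\mathbb E\langle\hat M(w'_j),w_j'-w^\circ\rangle=0 .
$$
The inequality in Appendix C and the choice of $\gamma$ give
$$
\psi_{j+1}\le(1+4\gamma^2\beta^2)\psi_j+\big(2\gamma^2(L^2+\beta^2)-1\big)\delta_j\le(1+1/k)\psi_j .
$$
Since $\psi_0\le2R^2$, we get $\psi_k\le6R^2$, so $\mathbb E\|v_k\|^2\le5R^2$.

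The $v$-update is $v_{j+1}=v_j+\gamma(\Phi(z'_j)+\zeta_j)$, where the $\zeta_j$ are martingale differences with $\mathbb E\|\zeta_j\|^2\le\beta^2R^2$. Summing over $j$ yields
$$
\Phi(\bar z)=\frac{v_k}{\gamma k}-\frac1k\sum_{j<k}\zeta_j .
$$
Therefore
$$
\mathbb EF(\bar z)\le\frac{10R^2}{\gamma^2k^2}+\frac{2\beta^2R^2}k=\frac{20L^2R^2}{k^2}+\frac{21N\nu^2}{R^2k}.
$$
The algorithm makes at most $16nNk\le T$ plays, its output has norm at most $R$, and $k\ge T/(32nN)$. This proves (i).

*Proof of (ii).* Call the first $\ell=\lceil n/3\rceil$ players active and the others passive. Let $x^P\in\mathbb R^{N_0}$, with $N_0=(n-\ell)d$, be the joint action of the passive players. Note that
$$
N_0-\ell+1\ge d(n-2\ell+1)\ge N/6.
$$
Set
$$
\tau^2=10^{-6}\,\frac{\ell N\nu^2}{R^4T},\qquad\eta^2=\frac{\tau^2NR^2}{1200}.
$$
Draw $B\in\mathbb R^{\ell\times N_0}$ with independent $\mathcal N(0,\tau^2)$ entries and rows $B_i$. Consider the game without constraints in which passive players have zero cost and
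$$
J_i(x)=x^i_1\big(\langle B_i,x^P\rangle+\eta/\sqrt\ell\big),\qquad i\le\ell .
$$
It satisfies Assumption 1. With $\bar e=[1,\dots,1]/\sqrt\ell$, almost surely
$$
F(x)=\|Bx^P+\eta\bar e\|^2,\qquad\|G\|=\|B\|,\qquad\|z^\circ\|^2=\eta^2\,\bar e^\top(BB^\top)^{-1}\bar e .
$$
By Appendix D, each of the events $\|B\|>16\tau\sqrt N$ and $\|z^\circ\|>R$ has probability at most $1/8$. The condition on $T$ implies $16\tau\sqrt N\le L$. Thus the game lies in $\mathcal G(L,R)$ with probability at least $3/4$.

Condition on the procedure's seed and observations, which determine all plays. The likelihood factorizes over the rows of $B$. These rows are therefore conditionally independent Gaussian vectors, with covariances
$$
\Sigma_i=(\tau^{-2}I+W_i)^{-1}\succeq\tau^2I-\tau^4W_i,\qquad
W_i=\nu^{-2}\sum_{t\le T}y^i_1(t)^2\,y^P(t)y^P(t)^\top .
$$
The bound $\|y(t)\|\le2R$ implies $\sum_{i\le\ell}\operatorname{tr}W_i\le4R^4T/\nu^2$.

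Let $\theta=B^\top\bar e$, and let $\hat\theta$ be its conditional mean. Its conditional covariance is $\ell^{-1}\sum_i\Sigma_i$, so
$$
\mathbb E\|\hat\theta\|^2=\tau^2N_0-\frac1\ell\sum_{i\le\ell}\mathbb E\operatorname{tr}\Sigma_i\le\frac{4\tau^4R^4T}{\ell\nu^2}=0.0048\,\frac{\eta^2}{R^2}.
$$
By Markov's inequality, $\|\hat\theta\|\le\eta/(4R)$ with probability at least $7/8$. The output $\hat x$ satisfies
$$
\sqrt{F(\hat x)}\ge\langle\bar e,B\hat x^P+\eta\bar e\rangle=\eta+\langle\hat\theta,\hat x^P\rangle+\langle\theta-\hat\theta,\hat x^P\rangle .
$$
The last term is conditionally a centered Gaussian variable, so it is nonnegative with probability at least $1/2$.

Recall that $\|\hat x\|\le2R$. With probability at least $\frac12-\frac18-\frac14=\frac18$, the game belongs to $\mathcal G(L,R)$ and $F(\hat x)\ge\eta^2/4$. The supremum in (ii) is thus at least $\eta^2/32$. Substituting the value of $\eta$ and using $\ell\ge n/3$ proves (ii).

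*Proof of (iii).* Here $\beta=0$ and $\gamma=1/(\sqrt2L)$. By Appendix C, $\|w_j-w^\circ\|$ does not increase during a run, so $\|v_k\|\le\|z_0-z^\circ\|$. All $z$-iterates, as well as $z^\circ$, lie in the range of $G^\top$. For points $z$ in this range, $\|z-z^\circ\|\le\|\Phi(z)\|/\sigma_{\min}^+(G)$. Hence
$$
\|\Phi(\bar z)\|=\frac{\|v_k\|}{\gamma k}\le\frac{\sqrt2L}{k\,\sigma^+_{\min}(G)}\|\Phi(z_0)\|\le\frac12\|\Phi(z_0)\|.
$$
Both claims follow. ∎

**Remark 3.** If also $T\ge nL^2R^4/\nu^2$, the bounds in (i) and (ii) match, and the minimax gap is $\Theta(n^3d^2\nu^2/(R^2T))$. This exceeds the asymptotic bound of Theorem 1 with $\sigma=R$ by a factor of order $n$. The two results are consistent because the hard games vary with $T$. In those games the useful direction $B^\top\bar e$ is a transposed product that collects noise from order $n$ players. The importance of transposed products for nonsymmetric linear systems is established, in a noiseless matrix-vector model, in [10].

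## V. An Example

The following game shows why descent on $F$ can fail under inequalities. Let $n=2$, $d=1$, and
$$
J_1=\tfrac12x_1^2+2x_1x_2,\qquad J_2=\tfrac12x_2^2+2x_1x_2-x_2.
$$
Player 2 is subject to $-x_2\le0$ and $x_2-x_1\le3$. The Jacobian of the pseudo-gradient has eigenvalues $3$ and $-1$, so the game is not monotone. Its residual is
$$
\Phi=[\,x_1+2x_2,\ \ 2x_1+x_2-1-\lambda_1+\lambda_2,\ \ s_1-x_2,\ \ x_2-x_1-3+s_2\,],
$$
and $\langle[2,-1,3,0],\Phi\rangle=1+\lambda_1-\lambda_2+3s_1$. Hence $F\ge1/14$ on the part of $\mathcal K$ where $\lambda_2=0$.

Equality holds at $x=[8,-3]/14$, $\lambda=0$, $s=[0,53/14]$. Since $s_2>0$ there, all nearby points of $\mathcal K$ have $\lambda_2=0$. This point is thus a local minimizer of $F$ on $\mathcal K$, but not an equilibrium.

Every KKT point must have $\lambda_2>0$, which leads to the unique solution $x^\circ=[-2,1]$, $\lambda^\circ=[0,4]$. By Theorem 1, six exact plays determine it. Under Gaussian feedback, Algorithm 1 converges to it almost surely, with $\limsup_t t\,\mathbb EF(z(t))\le4\nu^2/\sigma^2$.

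## VI. Conclusion

Existence of a GNE is enough for zero-order learning in quadratic games with individual linear constraints, including inequalities. Exact observations give finite convergence. For noisy costs we found the optimal asymptotic constant and, under equality constraints, the optimal uniform rate. We have not shown that the terms of $V$ caused by residual noise are optimal, and the uniform rate under inequality constraints remains open.

## Appendix

### A. Hoffman's bound [11]

Let $\mathcal P$ be a polyhedron and $\Phi$ an affine map, and suppose that $Z=\{z\in\mathcal P:\Phi(z)=0\}$ is nonempty. Then there is $\kappa$ such that $\operatorname{dist}(z,Z)\le\kappa\|\Phi(z)\|$ for all $z\in\mathcal P$.

### B. Fourth moments of martingales

For martingale differences $\xi_1,\dots,\xi_q$ in a fixed finite-dimensional normed space,
$$
\Big\|\sum_{j\le q}\xi_j\Big\|_4\le C\sqrt q\,\max_j\|\xi_j\|_4 .
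$$
This follows from Burkholder's inequality [18, Theorem 2.10], applied to each coordinate, and Minkowski's inequality.

### C. The extragradient inequality

Let $\Pi$ project onto a closed convex set containing $w^\circ$. Let $w'=\Pi(w-\gamma g)$ and $w_+=\Pi(w-\gamma g')$. Then
$$
\|w_+-w^\circ\|^2\le\|w-w^\circ\|^2-2\gamma\langle g',w'-w^\circ\rangle+\gamma^2\|g'-g\|^2-\|w'-w\|^2 .
$$
This standard bound [16] follows by adding the two projection inequalities
$$
\begin{aligned}
\|w_+-w^\circ\|^2&\le\|w-w^\circ\|^2-\|w-w_+\|^2-2\gamma\langle g',w_+-w^\circ\rangle,\\
\|w'-w_+\|^2&\le\|w-w_+\|^2-\|w-w'\|^2-2\gamma\langle g,w'-w_+\rangle,
\end{aligned}
$$
and using $2\gamma\langle g'-g,w'-w_+\rangle\le\gamma^2\|g'-g\|^2+\|w'-w_+\|^2$.

### D. Gaussian matrices

Let $B\in\mathbb R^{\ell\times N_0}$, with $\ell\le N_0\le N$, have independent $\mathcal N(0,\tau^2)$ entries. Then $\mathbb E\|B\|\le\tau(\sqrt\ell+\sqrt{N_0})$ by [19, Theorem 7.3.1]. Markov's inequality gives $\mathbb P(\|B\|>16\tau\sqrt N)\le1/8$.

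Let $\bar e$ be a unit vector and $q=N_0-\ell+1$. By rotation invariance, $1/(\bar e^\top(BB^\top)^{-1}\bar e)$ has the law of the squared distance from the first row of $B$ to the span of the others. This law is $\tau^2\chi^2_q$. Chernoff's bound gives $\mathbb P(\chi_q^2\le q/200)\le(\mathrm e/200)^{q/2}<1/8$. Hence
$$
\mathbb P\big(\bar e^\top(BB^\top)^{-1}\bar e>200/(\tau^2q)\big)<1/8 .
$$

## References

[1] T. Tatarenko and L. Wey Hacker, "Learning generalized Nash equilibria in non-monotone games with quadratic costs," arXiv:2512.18330, 2025.

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[3] T. Tatarenko and M. Kamgarpour, "Learning generalized Nash equilibria in a class of convex games," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," *Eur. J. Control*, vol. 86, 2025.

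[5] A. Bemporad and T. Tatarenko, "On solving monotone linear-quadratic generalized Nash equilibrium problems via quadratic programming," arXiv:2608.07336, 2026.

[6] A. Bemporad, "NashOpt: A Python library for computing generalized Nash equilibria and game design," *Optim. Methods Softw.*, 2026.

[7] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[8] Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee, "Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms," *NeurIPS*, 2023.

[9] Y. Dorn et al., "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Stand.*, vol. 49, 1952.

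[12] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

[13] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[15] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Matecon*, vol. 12, 1976.

[16] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stoch. Syst.*, vol. 1, 2011.

[17] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, 2009.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

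[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
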